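# Rate-Optimal Inducing Points for Partially Independent Gaussian Process Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many inducing points the *partially* and *fully independent training conditional* (PITC and FITC) approximations of a Gaussian process need in order to match the exact model in Kullback–Leibler divergence. Existing bounds for inducing-point methods require the inducing points to explain almost all the variance of the process, so they cannot show any benefit from the blocks that PITC keeps exact. For Matérn processes in dimension $d\ge 2$ with noisy observations, we find the optimal number up to constant factors, provided that the required resolution is coarser than the spacing of the data. We first prove a screening estimate for inducing points of varying density and use it to construct a placement graded toward the block boundaries. We then prove a matching lower bound for every covariance of the form "low rank plus block diagonal" and every partition with the same block size. It follows that blocks improve the rate exactly when there are fewer blocks than FITC needs inducing points, and that space-filling inducing points are then suboptimal. For the exponential kernel on a planar grid of $n$ points, FITC needs $\Theta(n)$ inducing points. PITC with a bounded number of blocks needs $\Theta(n^{2/5})$, or $\Omega(n^{4/5})$ if the points are space-filling.

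## 1 Introduction

In large spatial and sensing problems, exact inference with a *Gaussian process* (GP) is too expensive, and the data are often held by several machines. A standard remedy is to split the data into blocks and treat the blocks as independent given the values of the process at a few *inducing points*. This is the PITC approximation (Quiñonero-Candela and Rasmussen 2005), which becomes FITC (Snelson and Ghahramani 2006) when every block is a single point. The same model underlies the partially independent conditional (PIC) predictor (Snelson and Ghahramani 2007), the block full-scale approximation (Sang, Jun, and Huang 2011), sparse multi-output GPs (Álvarez and Lawrence 2011), and parallel GP regression (Chen et al. 2013). Each of these uses raises the same two questions: how many inducing points make conditional independence nearly true, and where should they be placed?

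For variational inducing-point methods, the corresponding questions were studied by Burt, Rasmussen, and van der Wilk (2020). Their bounds depend on the total variance that the inducing points leave unexplained. For a Matérn process of smoothness $\nu$ observed at $n$ points in $\mathbb R^d$, such bounds at best certify about $n^{d/(2\nu)}$ inducing points. PITC, however, makes no error inside a block, however much variance is left there. Its error is the unexplained *covariance between blocks*. To our knowledge, no sharp rate has been established for it.

We give that rate as a function of the sample size, noise level, accuracy, and block size (Section 3). The upper bound comes from an explicit placement of the inducing points, whose analysis rests on a screening estimate valid for every $\nu>0$ (Section 4). The lower bound allows arbitrary inducing variables, block covariances, and block shapes, so none of these freedoms improves the rate (Section 5). We then work out the consequences for common kernels and for running time (Section 6).

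## 2 Modeling with Exact and Sparse Gaussian Processes

**Matérn GP Regression.** Fix $d\ge2$, $\nu>0$, and $\kappa>0$, and let $s\triangleq\nu+d/2>1$. Let $f$ be a zero-mean GP on $\mathbb R^d$ with covariance $k(x-x')$, where

$$k(x)\triangleq(2\pi)^{-d}\int e^{\mathrm i\omega\cdot x}(\kappa^2+|\omega|^2)^{-s}\,\mathrm d\omega. \tag{1}$$

We write $K_{AA'}$ for the covariance matrix of $f$ between finite sets $A$ and $A'$. The process is observed at a set $X$ of $n$ points in $\Omega\triangleq[0,1)^d$, with independent Gaussian noise of variance $\tau^2>0$. The observation vector $Y$ has law $P\triangleq\mathcal N(0,\Sigma)$, where $\Sigma\triangleq K_{XX}+\tau^2I$. Changing the signal variance in (1) only rescales $\tau$.

We assume that $X$ is *$h$-regular* for a fixed $C_0\ge1$. This means that every half-open axis-parallel cube of side $r\ge h$ contains at most $C_0nr^d$ points of $X$, and at least $nr^d/C_0$ points if the cube lies in $\Omega$. A regular grid qualifies with $h=n^{-1/d}$. By a Chernoff bound, an independent sample from a density bounded above and away from zero qualifies with high probability, with $h$ of order $(\log n/n)^{1/d}$.

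Throughout, $c$ and $C$ denote positive constants that depend only on $(d,\nu,\kappa,C_0)$ and may change between occurrences.

**Sparse GP Regression.** For a finite set $U\subset\mathbb R^d$ of inducing points, define the explained and residual covariances

$$\Gamma^U(x,x')\triangleq K_{xU}K_{UU}^{-1}K_{Ux'},\qquad R(x,x')\triangleq k(x-x')-\Gamma^U(x,x').$$

For $2\le B\le n$, a *$B$-partition* of $X$ is a partition whose blocks have at most $n/B$ points each. Given such a partition, PITC replaces $P$ by $Q=\mathcal N(0,\widehat\Sigma)$, where

$$\widehat\Sigma\triangleq\Gamma^U_{XX}+\operatorname{blockdiag}(R_{XX})+\tau^2I. \tag{2}$$

The case $B=n$ is FITC. With $m=|U|\le n$, standard inference in this model takes $\mathcal O(n(m^2+(n/B)^2))$ time.

More generally, an *$(m,B)$-model* is any nondegenerate zero-mean Gaussian law whose covariance is a matrix of rank at most $m$ plus a matrix that is block diagonal for some $B$-partition. This class includes models with inter-domain inducing variables and models with refitted kernels or noise variances.

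## 3 Number of Inducing Points

Let $m_{\rm PITC}(\epsilon,B)$ be the least $|U|$ for which some PITC model with a $B$-partition has $\mathrm{KL}(P\|Q)\le\epsilon$. Let $m_{\rm any}(\epsilon,B)$ be the least $m$ for which some $(m,B)$-model does. The divergence $\mathrm{KL}(P\|Q)$ is the expected loss in log marginal likelihood.

Both numbers are governed by a length scale $\delta$, through

$$N(\delta)\triangleq\delta^{-d}\min\{1,B^{1/d}\delta\},\qquad \zeta(\delta)\triangleq\frac{n\delta^{2s}}{\tau^2},\qquad \Delta(\delta)\triangleq N(\delta)\zeta(\delta)^2. \tag{3}$$

Up to constants, $N(\delta)$ counts the cells of side $\delta$ that touch a block boundary when $\Omega$ is cut into $B$ cubes. The quantity $\zeta(\delta)$ is the signal-to-noise ratio of a fluctuation of $f$ at scale $\delta$. Thus $\Delta(\delta)$ charges one squared correlation to each boundary cell.

With $\Xi\triangleq n^2/(\tau^4\epsilon)$, the equation $\Delta(\delta)=\epsilon$ has the unique solution

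$$\delta_\epsilon=\max\left\{\Xi^{-1/(4s-d)},\ (B^{1/d}\Xi)^{-1/(4s-d+1)}\right\}.$$

**Theorem 1 (Optimal Number).** *There is a constant $C$ such that, if $0<\epsilon\le1$ and $Ch\le\delta_\epsilon\le1/C$, then*

$$m^*/C\le m_{\rm any}(\epsilon,B)\le m_{\rm PITC}(\epsilon,B)\le Cm^*,$$

*where*

$$m^*\triangleq N(\delta_\epsilon)=\min\left\{\Xi^{\frac d{4s-d}},\ \left(B^{4s/d}\,\Xi^{d-1}\right)^{\frac1{4s-d+1}}\right\}. \tag{4}$$

Appendix F derives this from Theorems 2, 3, and 4 below. The first term in (4) is the FITC rate, which we denote by $m_{\rm F}$. The second term is smaller exactly when $B<m_{\rm F}$.

For fixed $\tau$ and $\epsilon$, large $n$, and either of the designs in Section 2, the condition on $\delta_\epsilon$ holds for every $B$ if $\nu>d/4$. It holds for bounded $B$ if $\nu>(d-1)/4$.

**Reduction to Residual Covariances.** For a PITC model, $E\triangleq\Sigma-\widehat\Sigma$ consists of the entries of $R_{XX}$ that join different blocks, and

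$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\tfrac12\operatorname{tr}\left(\widehat\Sigma^{-1}E\,\Sigma^{-1}E\right)\le\frac{\|E\|_F^2}{2\tau^4}. \tag{5}$$

The equality is the Gaussian divergence formula combined with $\widehat\Sigma^{-1}-\Sigma^{-1}=\widehat\Sigma^{-1}E\Sigma^{-1}$. The inequality uses $\Sigma,\widehat\Sigma\succeq\tau^2I$. It therefore suffices to make the residual covariance between blocks small.

## 4 Placement Algorithm

The algorithm spaces inducing points about $\delta$ apart near the block boundaries and lets the spacing grow as a power $\theta$ of the distance to them. The count stays of order $N(\delta)$ if $\theta>1/d$. The error stays of order $\Delta(\delta)$ if $\theta<1/2+(d-1)/(8s)$. For every $d\ge2$, both conditions are met by

$$\theta\triangleq\frac12+\frac1{16s}.$$

Let $h\le\delta\le1$ and $b\triangleq\lceil(C_0B)^{1/d}\rceil$. If $b\delta\le1$, the blocks are the intersections of $X$ with the $b^d$ half-open cubes of side $1/b$ that tile $\Omega$. Otherwise the blocks are single points. In both cases, regularity shows that this is a $B$-partition.

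Let $t(x)$ be the distance from $x$ to the set $\{z\in\mathbb R^d: bz_i\in\mathbb Z\text{ for some }i\}$, and let $\varphi(r)\triangleq\min\{r^2,\sqrt r\}$. Define

$$\ell(x)\triangleq\frac1{30}\left[\delta^{1-\theta}(\delta+t(x))^\theta+\varphi(\operatorname{dist}(x,\Omega))\right]. \tag{6}$$

Let $\eta\in(0,1]$ be the constant supplied by Lemmas 1 and 2 below. Start from a fixed cube $D_0$ with integer corners that contains every $z$ with $\kappa\varphi(\operatorname{dist}(z,\Omega))\le60/\eta$. Split a cube into $2^d$ equal cubes whenever its diameter exceeds $\eta$ times the value of $\ell$ at its center. The inducing set $U$ consists of the centers of the final cubes. Some of them lie outside $\Omega$, so no boundary condition on $f$ is needed.

**Theorem 2 (Size and Time Complexity).** *The algorithm evaluates $\ell$ at most $CN(\delta)$ times and returns at most $CN(\delta)$ inducing points.*

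The proof is given in Appendix B.

**Performance Guarantee.** Away from the block boundaries, the residual variance is much larger than it is near them. We must show that the inducing points in between prevent this variance from correlating with other blocks.

**Definition 1.** *For $\ell:\mathbb R^d\to(0,\infty)$, let $\rho(x,z)\triangleq\ell(x)+\ell(z)+|x-z|$. We call $\ell$ a $C_1$-mesh function if it is $\frac1{10}$-Lipschitz, $\inf\ell>0$, and*

$$\sup_x\int\ell(z)^{2s}\rho(x,z)^{-2s-d}\,\mathrm dz\le C_1. \tag{7}$$

*A finite set $U$ is $\eta$-adapted to $\ell$ if $\operatorname{dist}(z,U)\le\eta\ell(x)$ whenever $\kappa\ell(x)\le1/\eta$ and $|z-x|\le2\ell(x)$.*

**Lemma 1 (Screening).** *There are $\eta\in(0,1]$ and $C$, depending only on $(d,\nu,C_1)$, with the following property. If $\ell$ is a $C_1$-mesh function and $U$ is $\eta$-adapted to it, then*

$$|R(x,x')|\le C\,\frac{\ell(x)^{2s}\,\ell(x')^{2s}}{\rho(x,x')^{2s+d}}\qquad\text{for all }x,x'\in\mathbb R^d. \tag{8}$$

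Its proof (Appendix A) bounds the local energy of $R(\cdot,x')$ by a small multiple of nearby energies and a long-range tail. The right side of (8) then serves as a barrier.

**Lemma 2.** *The function (6) is a $C_1$-mesh function with $C_1$ depending only on $(d,\nu)$, and the output of the algorithm is $\eta$-adapted to it.*

This is verified in Appendix B. Summing (8) over pairs in different blocks (Appendix C) gives the guarantee.

**Theorem 3.** *For $h\le\delta\le1$, the PITC model built by the algorithm satisfies*

$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le C\Delta(\delta).$$

The guarantee extends to prediction of the noise-free process. Assign a test point $x_*$ to the block of its cube if $b\delta\le1$, and to a new block otherwise. The PIC model is the joint law of $(f(x_*),Y)$ obtained by deleting residual covariances between blocks.

**Proposition 1.** *There are $c,C$ such that, if $\Delta(\delta)\le c$, then for every $x_*\in\Omega$ the exact posterior $p$ and the PIC posterior $q$ satisfy*

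$$\mathbb E_{Y\sim P}\,\mathrm{KL}\big(p(f(x_*)\mid Y)\,\big\|\,q(f(x_*)\mid Y)\big)\le C\sqrt{\Delta(\delta)}.$$

See Appendix D.

## 5 Lower Bound

An arbitrary partition need not have a geometric boundary, since its blocks may interleave at every scale. We color the blocks red and blue at random and use an isoperimetric inequality to find about $N(\delta)$ places where both colors are well represented. Each place contributes two red and two blue linear statistics with a nondegenerate cross-covariance. In an $(m,B)$-model, all red–blue covariance has rank at most $m$, so many of these correlations are missed when $m$ is small.

Let $D(P,Q)\triangleq-\log\int\sqrt{\mathrm dP\,\mathrm dQ}$ be the Bhattacharyya distance. Both KL divergences are at least $2D(P,Q)$, and the total variation distance is at least $1-e^{-D(P,Q)}$.

**Theorem 4.** *There is a constant $c$ with the following property. Let $h/c\le\delta\le c$, and suppose that either*

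*(a) $Q$ is an $(m,B)$-model with $m\le cN(\delta)$, or*

*(b) $Q$ is a PITC model with a $B$-partition and any number of inducing points that are pairwise at least $\delta/c$ apart.*

*Then $D(P,Q)\ge c\min\{N(\delta),\Delta(\delta)\}$.*

Appendix E contains the proof. Part (b) shows the cost of spreading the inducing points evenly.

**Corollary 1.** *Under the conditions of Theorem 1, consider a PITC model with a $B$-partition and $\mathrm{KL}(P\|Q)\le\epsilon$. If its inducing points are pairwise at least $a|U|^{-1/d}$ apart, then $|U|\ge c\,a^d\delta_\epsilon^{-d}$.*

For fixed $a$ and $B<m_{\rm F}$, this exceeds $m^*$ by a factor of order $1/(B^{1/d}\delta_\epsilon)$.

## 6 Examples and Discussion

In this section, $X$ is a grid, $\tau$ is fixed, and $\epsilon$ is a sufficiently small constant.

**Planar Kernels.** For $d=2$, the required numbers of inducing points are as follows.

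| Approximation | $\nu=1/2$ | $\nu=3/2$ |
|---|---|---|
| FITC, or the best low-rank plus diagonal model | $\Theta(n)$ | $\Theta(n^{1/2})$ |
| PITC, bounded $B$, space-filling points | $\Omega(n^{4/5})$ | $\Omega(n^{4/9})$ |
| PITC, bounded $B$, best placement | $\Theta(n^{2/5})$ | $\Theta(n^{2/9})$ |

The entry $\Theta(n)$ follows from Theorem 4 with $\delta=h/c$ and from the exactness of $U=X$. The other entries follow from Theorem 1 and Corollary 1. The last row lies below the effective dimension $n^{d/(2s)}$ of the regression problem, which is $n^{2/3}$ and $n^{2/5}$, respectively.

**Running Time.** Larger blocks need fewer inducing points but cost more to factorize. Let $\nu>d/4$, so that $m_{\rm F}$ is of order $n^{2d/(4\nu+d)}$, and measure cost by $n\max\{m,n/B\}^2$.

If $\nu<3d/4$, then $m_{\rm F}$ is polynomially larger than $\sqrt n$. Taking $B=\sqrt n$ makes both $m^*$ and $n/B$ polynomially smaller than $m_{\rm F}$. If $\nu\ge3d/4$, then $n/B\le m_{\rm F}$ forces $B=\Omega(m_{\rm F})$ and hence $m^*=\Omega(m_{\rm F})$. So, in this range, PITC is polynomially cheaper than FITC exactly when $\nu<3d/4$.

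For the planar exponential kernel, Theorem 1 with $B=n^{3/8}$ gives cost $\mathcal O(n^{9/4})$, whereas FITC remains cubic.

**Interleaved Blocks.** Suppose that no block holds more than three quarters of the points in any cell of side $1/\lceil1/\delta\rceil$. This is typical when points are assigned to blocks at random. By the last statement of Lemma 4, Theorem 4 then holds with $\delta^{-d}$ in place of $N(\delta)$. Such blocks do not improve on the FITC rate.

## 7 Related Work

Burt, Rasmussen, and van der Wilk (2020) give upper and lower bounds for variational inducing-point posteriors, and Nieman, Szabó, and van Zanten (2022) give contraction rates for them. These results do not concern the block correction in (2). Bauer, van der Wilk, and Rasmussen (2016) compare the behavior of FITC and variational methods without deriving rates. Stein (2014) uses the same divergence as we do to show that low-rank plus nugget models can be much worse than independent blocks. Theorem 4 treats the two structures together.

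The idea of placing inducing points near block boundaries is not ours. Katzfuss (2017) observes that it makes the multi-resolution approximation exact for the exponential kernel on the line, and Park and Apley (2018) join local GPs through pseudo-observations on their boundaries. The same surface-to-volume principle drives nested dissection (George 1973) and recursive skeletonization (Ho and Greengard 2012). Our contribution is the sharp statistical rate, together with a proof that point evaluations attain it within model (2).

Screening has been studied by Stein (2011). Schäfer, Katzfuss, and Owhadi (2021) and Kang et al. (2024) use exponential screening estimates for integer-order operators with boundary conditions. Lemma 1 must also cover fractional orders and graded points. Its proof combines the cutoff method of Målqvist and Peterseim (2014) with nonlocal tail estimates of the kind used by Di Castro, Kuusi, and Palatucci (2016). Its conclusion resembles the theorem of Jaffard (1990) that inversion preserves polynomial off-diagonal decay.

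The lower bound uses vanishing moments as in wavelet compression (Beylkin, Coifman, and Rokhlin 1991). It also spaces locations apart so that a covariance matrix becomes a small perturbation of its diagonal, a device applied to PITC covariances by Zhang et al. (2016, Lemma 2).

## 8 Conclusion

We have determined, up to constants, the number (4) of inducing points that PITC and FITC need for Matérn processes in dimension at least two. A placement graded toward the block boundaries attains this number (Theorems 2 and 3), and no low-rank plus block-diagonal model has a better rate (Theorem 4). The construction assumes known hyperparameters, and its constants are not optimized. We have not determined the sharp rate for $d=1$, or when $\delta_\epsilon$ falls below the spacing of the data, as it does in the noiseless limit.

## A Proof of Lemma 1

Functions are real valued, the Fourier transform is unitary, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. For $\lambda>0$, let $W(\omega)\triangleq(1+\lambda^2+|\omega|^2)^{1/2}$ and

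$$a_\lambda(v,w)\triangleq\int(\lambda^2+|\omega|^2)^s\,\hat v\,\overline{\hat w}\,\mathrm d\omega,\qquad \|v\|_{\lambda,r}\triangleq\|W^r\hat v\|_{L^2},\qquad \|v\|_\lambda\triangleq\|v\|_{\lambda,s}.$$

We begin with five estimates on the Sobolev space $H^s$.

**Lemma 3.** *Let $v,w\in H^s$, $\chi\in C_c^\infty$, and $\beta\triangleq\min\{\nu,1\}/(2s)$. The following hold with constants independent of $\lambda$ and $\eta$.*

1. *$\|v\|_\infty\le C(1+\lambda)^{-\nu}\|v\|_\lambda$ and $\|\chi v\|_\lambda\le C_\chi\|v\|_\lambda$.*
2. *If $v$ is supported in $\mathbb B_2$, then $\|v\|_\lambda^2\le Ca_\lambda(v,v)$.*
3. *$|a_\lambda(\chi w,v)-a_\lambda(w,\chi v)|\le C_\chi\|w\|_\lambda\|v\|_{\lambda,s-1}$.*
4. *If the supports of $v$ and $w$ are a positive distance apart, then*
$$|a_\lambda(w,v)|\le C\iint|z-z'|^{-2s-d}|w(z)||v(z')|\,\mathrm dz\,\mathrm dz'.$$
5. *Let $v$ be supported in $\mathbb B_2$ and let $0<\eta\le1$. If $\lambda>1/\eta$, or if every point of $\mathbb B_2$ is within $\eta$ of a zero of $v$, then $\|v\|_\infty+\|v\|_{\lambda,s-1}\le C\eta^\beta\|v\|_\lambda$.*

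*Proof.* (1) The first bound is the Cauchy–Schwarz inequality with $\int W^{-2s}=C(1+\lambda^2)^{-\nu}$. The second follows from Young's convolution inequality and $W(\omega)\le W(\omega')(1+|\omega-\omega'|)$.

(2) The support condition gives $\|\hat v\|_\infty\le C\|v\|_{L^2}$. Hence a sufficiently small fixed ball of frequencies carries at most half of $\|v\|_{L^2}^2$, and so $\|v\|_{L^2}^2\le Ca_\lambda(v,v)$. Now use $W^{2s}\le C(1+(\lambda^2+|\omega|^2)^s)$.

(3) With $A(\omega)\triangleq(\lambda^2+|\omega|^2)^s$, the difference equals

$$(2\pi)^{-d/2}\iint\big(A(\omega)-A(\omega')\big)\hat\chi(\omega-\omega')\,\hat w(\omega')\,\overline{\hat v(\omega)}\,\mathrm d\omega\,\mathrm d\omega'.$$

Since $|\nabla A|\le2sW^{2s-1}$ and $s>1$,

$$|A(\omega)-A(\omega')|\le2s(1+|\omega-\omega'|)^{2s}\,W(\omega')^sW(\omega)^{s-1}.$$

Young's inequality completes this part.

(4) Fix an integer $j>s$. For $u\ge0$, a change of variable gives $u^s=c\int_0^\infty(1-e^{-ru})^jr^{-s-1}\,\mathrm dr$. Insert $u=\lambda^2+|\omega|^2$, exchange the integrals, and expand the $j$-th power for each $r$. The constant term contributes $\int wv=0$. For $1\le i\le j$, the multiplier $e^{-iru}$ has convolution kernel $e^{-ir\lambda^2}(4\pi ir)^{-d/2}e^{-|z|^2/(4ir)}$. Its integral against $r^{-s-1}\,\mathrm dr$ is at most $C|z|^{-2s-d}$.

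(5) If $\lambda>1/\eta$, use part 1 and $W\ge\lambda$. In the other case, $H^s$ embeds in the Hölder space of exponent $s\beta<\min\{\nu,1\}$. Therefore $\|v\|_{L^2}\le C\|v\|_\infty\le C\eta^{s\beta}\|v\|_\lambda$. Hölder's inequality gives $\|v\|_{\lambda,s-1}\le\|v\|_{L^2}^{1/s}\|v\|_\lambda^{1-1/s}$, and the claim follows. $\square$

*Main Proof.* The reproducing kernel Hilbert space of $k$ is $(H^s,a_\kappa)$. Fix $x'$ and let $g\triangleq R(\cdot,x')$. This is the orthogonal projection of $k(\cdot-x')$ onto the functions that vanish on $U$. So $g|_U=0$, and $a_\kappa(g,w)=w(x')$ for every $w\in H^s$ with $w|_U=0$.

Fix smooth cutoffs $\chi,\tilde\chi$ with values in $[0,1]$. Let $\chi$ equal $1$ on $\mathbb B_1$ and be supported in $\mathbb B_2$. Let $\tilde\chi$ equal $1$ on $\mathbb B_3$ and be supported in $\mathbb B_4$. Define

$$g_x(z)\triangleq g(x+\ell(x)z),\qquad e(x)\triangleq\|\chi g_x\|_{\kappa\ell(x)}.$$

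By Lemma 3(1), $|g(x)|\le Ce(x)$.

*Local inequality.* Fix $x$, and put $\lambda=\kappa\ell(x)$ and $v=\chi g_x$. The function $\chi v$ vanishes at the rescaled inducing points. Rescaling multiplies the bilinear form by $\ell(x)^{2s-d}=\ell(x)^{2\nu}$, so the reproducing property gives

$$|a_\lambda(g_x,\chi v)|\le\ell(x)^{2\nu}\|v\|_\infty\mathbf 1_x,\qquad \mathbf 1_x\triangleq\mathbf 1\{|x-x'|\le2\ell(x)\}.$$

Consequently,

$$\begin{aligned}
c\,e(x)^2&\le a_\lambda(v,v)\\
&=\big[a_\lambda(\chi\tilde\chi g_x,v)-a_\lambda(\tilde\chi g_x,\chi v)\big]+a_\lambda(g_x,\chi v)-a_\lambda((1-\tilde\chi)g_x,\chi v)\\
&\le C\|\tilde\chi g_x\|_\lambda\|v\|_{\lambda,s-1}+C\|v\|_\infty\Big[\ell(x)^{2\nu}\mathbf 1_x+\int_{|z|\ge3}\frac{|g_x(z)|}{|z|^{2s+d}}\,\mathrm dz\Big]\\
&\le C\eta^\beta e(x)\Big[\|\tilde\chi g_x\|_\lambda+\ell(x)^{2\nu}\mathbf 1_x+\int_{|z|\ge3}\frac{|g_x(z)|}{|z|^{2s+d}}\,\mathrm dz\Big].
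\end{aligned}$$

The first inequality is Lemma 3(2). The equality uses $\chi\tilde\chi=\chi$. The second inequality uses parts 3 and 4. The last uses part 5, which applies because $U$ is $\eta$-adapted.

Write $\tilde\chi$ as a fixed finite sum of smooth functions $\chi_i$, each supported within distance $1/2$ of a point $\xi_i\in\mathbb B_4$. Let $z_i=x+\ell(x)\xi_i$. The Lipschitz condition gives $0.6\le\ell(z_i)/\ell(x)\le1.4$. Hence

$$\chi_i(z)g_x(z)=\chi_i(z)\cdot(\chi g_{z_i})\left(\frac{\ell(x)}{\ell(z_i)}(z-\xi_i)\right).$$

Dilating the argument and changing $\lambda$ by these bounded factors changes the norm by a bounded factor. Lemma 3(1) then gives $\|\chi_ig_x\|_\lambda\le Ce(z_i)$. Also, $\rho(x,z)\le2|x-z|$ when $|x-z|\ge3\ell(x)$. Undoing the rescaling in the integral, we obtain

$$e(x)\le C\eta^\beta\Big[\sup_{|z-x|\le4\ell(x)}e(z)+\ell(x)^{2\nu}\mathbf 1_x+\ell(x)^{2s}\int\frac{|g(z)|}{\rho(x,z)^{2s+d}}\,\mathrm dz\Big]. \tag{9}$$

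*Barrier.* For $\alpha>0$, define

$$\psi_\alpha(x)\triangleq\ell(x)^{2s}\left(\ell(x')^{2s}\rho(x,x')^{-2s-d}+\alpha\right),\qquad L_\alpha\triangleq\sup_x\frac{e(x)}{\psi_\alpha(x)}.$$

Since $\inf\ell>0$, the norm $\|g_x\|_{\kappa\ell(x)}$ is at most a multiple, independent of $x$, of $a_{\kappa\ell(x)}(g_x,g_x)^{1/2}=\ell(x)^\nu a_\kappa(g,g)^{1/2}$. As $\nu<2s$, this shows that $L_\alpha$ is finite.

We compare each term of (9) with $\psi_\alpha(x)$. If $|z-x|\le4\ell(x)$, then $\ell(z)\le1.4\ell(x)$ and $\rho(x,x')\le10\rho(z,x')$, so $\psi_\alpha(z)\le C\psi_\alpha(x)$. If $\mathbf 1_x=1$, then $\ell(x')$ and $\rho(x,x')$ are comparable to $\ell(x)$, so $\ell(x)^{2\nu}\le C\psi_\alpha(x)$.

For the integral, note that $\rho(x,x')\le\rho(x,z)+\rho(z,x')$, so one of the two summands is at least $\rho(x,x')/2$. Split the integral according to which one, and apply (7) to the remaining factor. This gives

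$$\ell(x)^{2s}\int\psi_\alpha(z)\rho(x,z)^{-2s-d}\,\mathrm dz\le CC_1\psi_\alpha(x).$$

Thus (9) implies $L_\alpha\le C'\eta^\beta(L_\alpha+1)$, where $C'$ depends only on $(d,\nu,C_1)$. Choose $\eta$ with $C'\eta^\beta\le1/2$. Then $L_\alpha\le1$ for every $\alpha$, and letting $\alpha\to0$ proves (8). $\square$

## B Proofs of Lemma 2 and Theorem 2

*Mesh function.* The two terms inside the bracket in (6) are $1$-Lipschitz and $2$-Lipschitz, respectively. So $\ell$ is $\frac1{10}$-Lipschitz, and $\ell\ge\delta/30$.

Let $r=|x-z|$. Subadditivity of $u\mapsto u^\theta$ and the bound $\varphi(u+r)\le4\varphi(u)+4\varphi(r)$ give

$$\ell(z)\le4\ell(x)+\delta^{1-\theta}r^\theta+\varphi(r).$$

The integral in (7) is therefore at most

$$C\int_0^\infty\left[\frac{\ell(x)^{2s}}{(\ell(x)+r)^{2s+d}}+\frac{(\delta^{1-\theta}r^\theta)^{2s}}{(\delta+r)^{2s+d}}+\frac{\varphi(r)^{2s}}{r^{2s+d}}\right]r^{d-1}\,\mathrm dr.$$

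By scaling, the first two terms integrate to constants independent of $\ell(x)$ and $\delta$. The second converges because $\theta<1$. The third converges at both ends by the definition of $\varphi$.

*Adaptedness.* The splitting terminates because $\ell\ge\delta/30$. Suppose $\kappa\ell(x)\le1/\eta$ and $|z-x|\le2\ell(x)$. Then $\ell(z)\le1.2\ell(x)$, so $z\in D_0$. If $u$ is the center of a final cube containing $z$, then

$$|z-u|\le\tfrac12\eta\ell(u)\le\tfrac12\eta\big(\ell(z)+|z-u|/10\big).$$

Hence $|z-u|\le0.53\,\eta\ell(z)\le\eta\ell(x)$. This proves Lemma 2.

*Counting.* For $r\ge h$, the set $\{x\in\Omega:t(x)\le r\}$ has volume at most $C\min\{1,br\}$ and contains at most $Cn\min\{1,br\}$ points of $X$. Indeed, for $r\le1$ it is covered by $Cbr^{1-d}$ cubes of side $r$. Summing over dyadic values of $r/\delta$ gives, for every fixed $q>1$,

$$\int_\Omega\Big(1+\frac{t(x)}\delta\Big)^{-q}\mathrm dx+\frac1n\sum_{x\in X}\Big(1+\frac{t(x)}\delta\Big)^{-q}\le C_q\min\{1,b\delta\}\le C_q\,\delta^dN(\delta). \tag{10}$$

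A final cube other than $D_0$ has a parent that was split. On such a cube, $\ell$ is at most $C/\eta$ times the diameter, so the integral of $\ell^{-d}$ over it is at least $c$. Therefore

$$|U|\le1+C\int_{D_0}\ell^{-d}\le1+C\delta^{-d}\int_\Omega\Big(1+\frac{t(x)}\delta\Big)^{-\theta d}\mathrm dx\le CN(\delta).$$

The second inequality uses the periodicity of $t$. The third uses (10) with $q=\theta d>1$, together with $N(\delta)\ge1$. The splitting tree has at most $2|U|$ nodes, which proves Theorem 2. $\square$

## C Proof of Theorem 3

Let $x,x'\in\Omega$ lie in different blocks, and put $r=\delta+|x-x'|$. Then $t(x),t(x')\le r$. If $b\delta\le1$, this holds because the segment from $x$ to $x'$ meets a cube boundary. Otherwise it holds because $t\le1/b<\delta$.

It follows that $\ell(x),\ell(x')\le\delta^{1-\theta}r^\theta$, while $\rho(x,x')\ge r/15$. Lemmas 1 and 2 give

$$|R(x,x')|\le C\delta^{4s(1-\theta)}r^{4s\theta-2s-d}=C\delta^{2\nu}(r/\delta)^{1/4-d}.$$

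Fix $x$. Every $x'$ in another block has $r\ge\max\{\delta,t(x)\}$. For $r_0\ge\delta$, regularity shows that at most $Cnr_0^d$ points of $X$ have $r\le r_0$. Summing over dyadic shells yields

$$\sum_{x'\in X\text{ in other blocks}}R(x,x')^2\le Cn\,\delta^{4\nu+d}\Big(1+\frac{t(x)}\delta\Big)^{1/2-d}. \tag{11}$$

Now sum over $x\in X$ and apply (10) with $q=d-1/2>1$:

$$\|E\|_F^2\le Cn^2\delta^{4\nu+2d}N(\delta)=C\tau^4\Delta(\delta).$$

The theorem follows from (5). $\square$

## D Proof of Proposition 1

Write $\zeta=\zeta(\delta)$ and $\Delta=\Delta(\delta)$. Since $N(\delta)\ge1$, we have $\zeta\le\sqrt\Delta\le1$. Let $\sigma_*^2$ be the exact posterior variance of $f(x_*)$.

For any weights $\gamma\in\mathbb R^X$ and any $w\in H^s$, write $w(x_*)$ as the sum of $w(x_*)-\sum_x\gamma_xw(x)$ and $\sum_x\gamma_xw(x)$. The Cauchy–Schwarz inequality gives

$$w(x_*)^2\le\mathbb E\big(f(x_*)-\gamma^\top Y\big)^2\cdot\Big(a_\kappa(w,w)+\tau^{-2}\sum_{x\in X}w(x)^2\Big).$$

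For $w=\chi((\cdot-x_*)/\delta)$, with $\chi$ as in Appendix A, the last factor is at most $C\delta^{-2\nu}(1+\zeta)$. Hence $\sigma_*^2\ge c\delta^{2\nu}$.

Let $T$ and $\widehat T$ be the exact and PIC covariances of $(f(x_*),Y)$. The matrix $T$ dominates both $\operatorname{diag}(\sigma_*^2,0)$ and $\operatorname{diag}(0,\tau^2I)$, and so it dominates their average. Thus

$$\big\|T^{-1/2}(T-\widehat T)T^{-1/2}\big\|_F^2\le\frac{4\|E\|_F^2}{\tau^4}+\frac{Cn\delta^{4\nu+d}}{\sigma_*^2\tau^2}\le C(\Delta+\zeta)\le C\sqrt\Delta.$$

The first inequality uses (11) at $x=x_*$. The second uses Appendix C and the bound on $\sigma_*^2$.

For small $\Delta$, the eigenvalues $\mu_j$ of the matrix on the left satisfy $|\mu_j|\le1/2$. The symmetrized divergence between the two joint laws is then $\frac12\sum_j\mu_j^2/(1-\mu_j)\le C\sqrt\Delta$. By the chain rule, it bounds the expected divergence between the posteriors. $\square$

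## E Proof of Theorem 4

Replacing $\delta$ by $1/\lceil1/\delta\rceil$ only changes constants, so we assume that $1/\delta\ge2$ is an integer. Tile $\Omega$ by half-open cells of side $\delta$. The *neighborhood* of a cell is the concentric cube of side $3\delta$. Given a red–blue coloring of $X$, a *contact cell* is a cell whose neighborhood contains at least $n\delta^d/(40C_0)$ points of each color. Three lemmas precede the main argument.

**Lemma 4.** *If $\delta\ge h$, the blocks of any $B$-partition can be colored so that there are at least $cN(\delta)$ contact cells. If no block holds more than three quarters of the points of any cell, then $c\delta^{-d}$ contact cells can be obtained.*

*Proof.* Call a cell *pure* if one block holds more than three quarters of its points. Group the pure cells into classes according to that block, and make every other cell a class by itself.

Join two cells if they share a face. The edge-isoperimetric inequality in the grid (Bollobás and Leader 1991) implies that at least $\min\{|\mathcal S|,|\mathcal S^c|\}^{1-1/d}$ edges leave any set $\mathcal S$ of cells.

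A class $\mathcal S$ of pure cells contains at most $4n/(3B)\le2n/3$ points. By regularity, $|\mathcal S|\le C\delta^{-d}/B$ and $|\mathcal S^c|\ge\delta^{-d}/(3C_0)$. So at least $c|\mathcal S|^{1-1/d}\ge c|\mathcal S|B^{1/d}\delta$ edges leave it. At least one edge leaves each singleton class. Summing over classes shows that at least $cN(\delta)$ cells are adjacent to a different class. If there are no pure cells, all $\delta^{-d}$ cells are.

The neighborhood of each such cell contains either two pure cells of different blocks or a cell that is not pure. Color the blocks independently with fair signs. In the first case, the two blocks receive different colors with probability $1/2$.

In the second case, let $\pi_i\le3/4$ be the fractions of the cell's points held by the blocks. The mean sign in the cell has second moment $\sum_i\pi_i^2\le3/4$. By Markov's inequality, its absolute value is at most $19/20$ with probability at least $1/6$. Each color then holds at least $1/40$ of the cell's points.

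In both cases we get a contact cell with probability at least $1/6$. Taking expectations finishes the proof. $\square$

Let $p\triangleq\lfloor2s\rfloor+1$, so that $p>2\nu+d$. Let $\Phi(x)\triangleq|x|^{2\nu}$ if $\nu\notin\mathbb N$, and $\Phi(x)\triangleq|x|^{2\nu}\log|x|$ otherwise, with $\Phi(0)=0$. The kernel $k$ is a multiple of $|x|^\nu\mathcal K_\nu(\kappa|x|)$, where $\mathcal K_\nu$ is the modified Bessel function. Its series expansion gives

$$k(x)=A_1(|x|^2)+\Phi(x)A_2(|x|^2),$$

with $A_1,A_2$ entire and $A_2(0)\ne0$. Hence there are polynomials $q_\delta$ of degree at most $2\nu$ such that

$$\delta^{-2\nu}k(\delta x)-q_\delta(x)\to A_2(0)\Phi(x)\quad\text{locally uniformly as }\delta\to0. \tag{12}$$

The same expansion, together with the exponential decay of all derivatives of $k$ at infinity, gives

$$|\partial^\alpha k(x)|\le C|x|^{2\nu-p}\qquad(|\alpha|=p,\ x\neq0). \tag{13}$$

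No logarithm appears in (13), because $p>2\nu$.

**Lemma 5.** *Let $\mu_+,\mu_-$ be nonzero, finite, compactly supported, absolutely continuous measures on $\mathbb R^d$. The integral operator from $L^2(\mu_-)$ to $L^2(\mu_+)$ with kernel $\Phi(x-x')$ has infinite rank.*

*Proof.* Suppose that its rank is less than $r$. Then $\det[\Phi(x_i-x_j')]_{i,j\le r}$ vanishes almost everywhere for $\mu_+^{\otimes r}\otimes\mu_-^{\otimes r}$, and hence on a set of positive Lebesgue measure.

The determinant is real analytic on the set where $x_i\ne x_j'$ for all $i,j$. This set is connected, since its complement is a finite union of subspaces of codimension $d\ge2$. So the determinant vanishes on it, and everywhere by continuity. Every matrix $[\Phi(x_i-x_j)]$ therefore has rank less than $r$.

However, one of $\pm\Phi$ is strictly conditionally positive definite of order $\lfloor\nu\rfloor+1$ (Wendland 2005, Chapter 8). That is, for distinct points, its quadratic form is definite on the vectors that annihilate all polynomials of degree at most $\lfloor\nu\rfloor$. This subspace has bounded codimension, so the ranks are unbounded, a contradiction. $\square$

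**Lemma 6.** *There is $c_1>0$ such that, if $\delta\le c_1$ and $h\le c_1\delta$, then every contact cell admits $n\times2$ matrices $F,G$ with the following properties.*

1. *The columns of $F$ are supported on the red points of its neighborhood, and those of $G$ on the blue points.*
2. *All entries are at most $(n\delta^d)^{-1}$ in absolute value.*
3. *Every column $v$ satisfies $\sum_xv_x\,q(x)=0$ for all polynomials $q$ of degree less than $p$.*
4. *$\sigma_{\min}(F^\top K_{XX}G)\ge c_1\delta^{2\nu}$.*

*Proof.* Suppose not. Then for every $j$ there is a counterexample with $c_1=1/j$. Translate the center of its cell to the origin and rescale by $1/\delta$. Give mass $(n\delta^d)^{-1}$ to each red point of the neighborhood to obtain a measure $\mu_+^j$, and define $\mu_-^j$ in the same way from the blue points.

These measures live on $[-3/2,3/2]^d$ and have masses between $1/(40C_0)$ and $3^dC_0$. Pass to a subsequence with weak limits $\mu_\pm$. Since $h/\delta\to0$, regularity shows that $\mu_\pm$ give mass at most $C_0r^d$ to every open cube of side $r$. They are thus absolutely continuous, and Lemma 5 applies.

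The operator of Lemma 5 still has infinite rank after compression, on both sides, to the orthogonal complements of the polynomials of degree less than $p$. Polynomials are dense in these complements. So there are polynomials $u_1,u_2$ in the complement for $\mu_+$, and $w_1,w_2$ in the complement for $\mu_-$, such that

$$\Big[\iint u_i(x)\,\Phi(x-x')\,w_{i'}(x')\,\mathrm d\mu_+(x)\,\mathrm d\mu_-(x')\Big]_{i,i'\le2}$$

is nonsingular.

Subtract from each $u_i$ its $L^2(\mu_+^j)$ projection onto the polynomials of degree less than $p$, and treat each $w_i$ likewise with $\mu_-^j$. These corrections tend to zero, because the relevant moments tend to zero and the Gram matrices have positive definite limits. The corrected polynomials are therefore bounded on the cube by some $A$ independent of $j$.

Evaluate them at the rescaled red and blue points, respectively, and divide by $An\delta^d$. The resulting $F,G$ have properties 1–3. Property 3 removes $q_\delta$ in (12). Hence $\delta^{-2\nu}F^\top K_{XX}G$ converges to $A_2(0)A^{-2}$ times the nonsingular matrix above. For large $j$, its least singular value exceeds $1/j$, a contradiction. $\square$

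*Main Proof.* Color the blocks of the partition of $Q$ as in Lemma 4. Let $M\ge10\sqrt d$ be a large constant, fixed below. Greedily select $J\ge cM^{-d}N(\delta)$ contact cells whose centers $z_1,\dots,z_J$ are pairwise at least $M\delta$ apart. Let $F_i,G_i$ be their matrices from Lemma 6, and put

$$F=[F_1,\dots,F_J],\qquad G=[G_1,\dots,G_J],\qquad H=[F,G].$$

*Exact covariance.* A column $v$ of $F_i$ or $G_i$ has $\|v\|_1\le3^dC_0$. By its vanishing moments, Taylor's theorem at $z_i$, and (13),

$$\Big|\sum_xv_x\,k(x-u)\Big|\le C\delta^p|u-z_i|^{2\nu-p}\qquad\text{whenever }|u-z_i|\ge M\delta/2. \tag{14}$$

Since $p-2\nu>d$, the sum of $\delta^p|u-z|^{2\nu-p}$ over any $M\delta$-separated set of points $u$ at distance at least $M\delta/2$ from $z$ is at most $C\delta^{2\nu}M^{2\nu-p}$. We bound operator norms by the geometric mean of the largest absolute row and column sums. This shows that the part of $H^\top K_{XX}H$ joining different selected cells has norm at most $C\delta^{2\nu}M^{2\nu-p}$.

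The entries belonging to a single cell are at most $C\delta^{2\nu}$ in absolute value, by (12) and the vanishing moments. The neighborhoods are disjoint, so $\|H^\top H\|\le C/(n\delta^d)$. Also, $F^\top G=0$. With $S\triangleq H^\top\Sigma H$ and $M$ large, we conclude that

$$\|S\|\le C\delta^{2\nu}\big(1+1/\zeta(\delta)\big),\qquad \sigma_{\min}(F^\top\Sigma G)\ge\tfrac12c_1\delta^{2\nu}. \tag{15}$$

In particular, $F$ and $G$ have full column rank. So does $H$, because their supports are disjoint.

*Approximate covariance.* The block-diagonal part of the covariance $\widehat\Sigma$ of $Q$ contributes nothing to $F^\top\widehat\Sigma G$, because every block has a single color. We claim that $F^\top\widehat\Sigma G$ is a matrix of rank at most $J$ plus a matrix of norm at most $c_1\delta^{2\nu}/4$.

In case (a), its rank is at most $m$, and $m\le J$ if the constant in the theorem is small enough.

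In case (b), take that constant at most $1/M$, so that $U$ is $M\delta$-separated. Each $z_i$ has at most one inducing point at distance less than $M\delta/2$. Delete these points to obtain $U'$. The kernels $\Gamma^U$ and $\Gamma^{U'}$ come from nested orthogonal projections, so $\Gamma^U_{XX}-\Gamma^{U'}_{XX}$ has rank at most $J$.

For points pairwise at least $\delta$ apart, the least eigenvalue of the kernel matrix is at least $c\delta^{-d}$ times the minimum of the spectral density on $\{|\omega|\le C/\delta\}$ (Wendland 2005, Theorem 12.3). Hence $\|K_{U'U'}^{-1}\|\le C\delta^{-2\nu}$, and

$$\|F^\top\Gamma^{U'}_{XX}G\|\le\|F^\top K_{XU'}\|\,\|K_{U'U'}^{-1}\|\,\|K_{U'X}G\|\le C\delta^{2\nu}M^{2(2\nu-p)}.$$

The last inequality applies (14) to row and column sums, using that both $U'$ and the centers are $M\delta$-separated. Fixing $M$ large enough proves the claim. The constant in the theorem is chosen after $M$.

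*Divergence.* By the claim and (15), the $2J\times2J$ matrix $F^\top(\Sigma-\widehat\Sigma)G$ has at least $J$ singular values that are at least $c_1\delta^{2\nu}/4$. It is a submatrix of $S-\widehat S$, where $\widehat S\triangleq H^\top\widehat\Sigma H$.

Let $\mu_j<1$ be the eigenvalues of $S^{-1/2}(S-\widehat S)S^{-1/2}$. By the bound on $\|S\|$ in (15), at least $J$ of them satisfy $|\mu_j|\ge c\min\{1,\zeta(\delta)\}$. Therefore

$$\begin{aligned}
D(P,Q)&\ge D\big(\mathcal N(0,S),\mathcal N(0,\widehat S)\big)\\
&=-\frac14\sum_j\log\left(1-\frac{\mu_j^2}{(2-\mu_j)^2}\right)\\
&\ge\frac1{36}\sum_j\min\{1,\mu_j^2\}\\
&\ge cN(\delta)\min\{1,\zeta(\delta)^2\}.
\end{aligned}$$

The first inequality is data processing under $Y\mapsto H^\top Y$. The equality is the Gaussian formula for $D$. The second inequality uses $-\log(1-u)\ge u$ and $|\mu|/(2+|\mu|)\ge\min\{1,|\mu|\}/3$. The last uses $J\ge cN(\delta)$. Its right side is $c\min\{N(\delta),\Delta(\delta)\}$. $\square$

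## F Proofs of Theorem 1 and Corollary 1

Formula (4) follows from $N(\delta_\epsilon)=\delta_\epsilon^{-4s}/\Xi$. Every PITC model with $m$ inducing points is an $(m,B)$-model, so $m_{\rm any}\le m_{\rm PITC}$. For $L\ge1$, definition (3) gives

$$\Delta(L\delta)\ge L^{4s-d}\Delta(\delta),\qquad N(L\delta)\ge L^{-d}N(\delta).$$

Moreover, $N(\delta)\ge1/\delta$ for $\delta\le1$. We first choose a large constant $L$, and then choose the constant $C$ of Theorem 1 large compared with $L$. The two scales used below then satisfy the hypotheses of Theorems 2–4.

For the upper bound, run the algorithm with $\delta=\delta_\epsilon/L$. By Theorem 3, the divergence is at most a constant times $L^{-(4s-d)}\epsilon$, and hence at most $\epsilon$. By Theorem 2, the number of inducing points is at most a constant times $L^dm^*$.

For the lower bound, apply Theorem 4 with $\delta=L\delta_\epsilon$. Under either of its hypotheses,

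$$\mathrm{KL}(P\|Q)\ge2c\min\{C/L,\ L^{4s-d}\epsilon\}>\epsilon.$$

So part (a) gives $m_{\rm any}>cN(\delta)\ge cL^{-d}m^*$, which proves Theorem 1.

Part (b) shows that every PITC model with $\mathrm{KL}(P\|Q)\le\epsilon$ has two inducing points at distance less than $L\delta_\epsilon/c$. Hence $a|U|^{-1/d}<L\delta_\epsilon/c$, which proves Corollary 1. $\square$
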